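\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\roll}{\mathbf{r}}
\newcommand{\stp}{\mathbf{s}}
\newcommand{\mv}[1]{\mathbf{m}_{#1}}
\newcommand{\act}{\mathbf{a}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\EE}{\operatorname{\mathbf{E}}}
\newcommand{\ini}{\imath}

\begin{document}
\title{A short verification of the solution\\ of the solitaire Ten Thousand game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Crocce and Mordecki that solves the five-dice solitaire Ten Thousand game. We start from the output of their algorithm, which is described by one formula. A telescoping sum then gives at once the optimal strategy, the stopping threshold and the exactness of the algorithm. Neither value iteration nor any general theorem on Markov Control Processes is used. For the states reachable in play, we also replace the computer run by an explicit recursion with eighty nonzero terms, and we make three small corrections to the table of the preprint.
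\end{abstract}

\section{Introduction}

Dice have supplied probability with problems since its beginnings, and many of them come down to deciding when to stop. In the game called Ten Thousand, a player collects points over several rolls of five dice. After each successful roll he may bank what he has or go on, and a roll that scores nothing wipes out the whole turn. In the solitaire version he plays one turn and maximizes its expected score.

Crocce and Mordecki \cite{CM} solved this version. They proved that a pure stationary strategy is optimal, that it stops once 2800 points are reached, and that a finite backward algorithm gives all the remaining values. Our purpose is to prove their theorem more simply.

Among related games, the solitaire Pig game, which uses one die, was solved by Roters \cite{Roters}. Its competitive form was solved by Neller and Presser \cite{NP}, and later without iteration in \cite{CM2}. Busche and Neller \cite{BN} computed optimal two-player play, and a strategy maximizing the expected score, for the variant of Ten Thousand known as Farkle. We know of no proof of the five-dice theorem other than the original one. Our comparisons refer to its arXiv version.

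The obstacle is that the score is unbounded, so a solution of the Dynamic Programming Equation (DPE) need not be the value function. The proof in \cite{CM} starts from the unknown value function. It represents that function as a limit of value iterates by Blackwell's theorem \cite{Blackwell}, and finds the threshold by an induction on the iterates. It then selects maximizing actions, and matches the algorithm to the value function by a second induction with a two-part invariant.

We go in the opposite direction. The algorithm produces a nonnegative solution of the DPE, together with a strategy that rolls at most 56 times. Such a pair is automatically optimal. So the threshold needs no separate proof, and Blackwell's theorem and the value iterates drop out. The bound on the number of rolls also justifies a step left implicit in \cite{CM}: under the total reward criterion, choosing maximizing actions does not in general suffice for optimality.

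The tools are classical. Verification by an excessive function and a strategy that leaves no value at infinity goes back to Dubins and Savage \cite{DS} and to \cite{Blackwell}. Comparing stopping with exactly one more roll is the idea behind the monotone case of optimal stopping \cite{CRS}. The model, the threshold, the algorithm and the numerical solution are due to \cite{CM}. In the appendix we tabulate the expected gain over the current score; as we recall it, Busche's online notes on the game Zilch do the same.

Section \ref{s:rules} recalls the rules and section \ref{s:model} the model. Section \ref{s:main} contains the theorem and its proof. Section \ref{s:other} treats two related games and section \ref{s:final} concludes. The appendix carries out the arithmetic, of which \cite{CM} reports only the results.

\section{Ten Thousand game}\label{s:rules}

\subsection{Description of one roll}
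Scores are counted in chips of 50 points. A roll of at most five dice is recorded as a \emph{configuration} $i=[f,o,t]$. Here $f$ is the number of fives, $o$ is the number of ones, and $t\in\{2,3,4,6\}$ is a face shown at least three times, with $t=0$ if there is none. The score and the number of scoring dice are
\[
s(i)=f+2o+7\chi_{\{f\ge3\}}+14\chi_{\{o\ge3\}}+2t,
\qquad d(i)=f+o+3\chi_{\{t\ne0\}}.
\]
Let $\I$ be the set of configurations with positive score, and let $F(n,i)$ be the number of the $6^n$ rolls of $n$ dice that give $i$. For distinct $i=[f,o,t]$ and $j=[f',o',t']$ in $\I$, write $j\prec i$ if $f'\le f$, $o'\le o$ and $t'\in\{0,t\}$. In that case $1\le s(j)<s(i)$ and $1\le d(j)<d(i)$.

\subsection{Description of the game}
The player starts with no chips and rolls five dice. A roll without score ends the game and pays nothing. Otherwise its score is added to his chips and the scoring dice are set aside. He may then stop and collect his chips, or roll the remaining dice. If no dice remain, he gets all five back. If some remain, he may first replace the configuration $i$ just obtained by any $j\prec i$, resigning chips in order to recover dice.

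\section{Mathematical model of the solitaire game}\label{s:model}

\subsection{States}
A state $\x=(\tau,i,n)$ lists the chips $\tau=\tau(\x)\ge1$, the last configuration $i\in\I$, and the number $n\in\{1,\dots,5\}$ of dice available. When $n\le4$ we require $d(i)+n\le5$ and $\tau\ge s(i)$. The other triples are nominally included in \cite{CM}, but they describe no position of the game, and moves from them may be undefined. We add the initial state $\ini=(0,\emptyset,5)$ and an absorbing final state $\Delta$, where rewards and values are zero.

For the numerical tables only, call a state \emph{feasible} if $n=5$ or $\tau-s(i)\ge5-n-d(i)$. This says that each die set aside in earlier rolls has brought at least one chip. Feasible states satisfy $\tau\ge5-n$. A scoring roll made with $\tau\ge5-n$ gives a feasible state, and resigning dice preserves feasibility. Hence every state other than $\Delta$ that is reachable from $\ini$ is feasible.

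\subsection{Actions, transition probabilities and rewards}
At $\ini$ the player must roll. At any other state $\x=(\tau,i,n)$ he has these actions.
\begin{enumerate}
\item \emph{Stop} ($\stp$): receive $\tau$ and go to $\Delta$. This is the only nonzero reward.
\item \emph{Roll} ($\roll$): for each $k\in\I$, go with probability $F(n,k)/6^n$ to
\[
\x^k=\bigl(\tau+s(k),\,k,\,n-d(k)+5\chi_{\{d(k)=n\}}\bigr),
\]
and go to $\Delta$ with the remaining probability.
\item \emph{Move}, if $n\le4$: choose $j\prec i$ and go to $(\tau-s(i)+s(j),\,j,\,n+d(i)-d(j))$.
\end{enumerate}
Moves are named after the dice resigned. Thus $\mv{51}$ resigns a five and a one, and $\mv{t_k}$ resigns three dice showing $k$.

Write $\y\prec\x$ if a move leads from $\x$ to $\y$, and $\y\preceq\x$ if $\y\prec\x$ or $\y=\x$. The formulas above give two properties.
\begin{itemize}
\item[(P1)] The relation $\prec$ is transitive, and a move lowers $\tau$. It also raises $n$ within $\{1,\dots,4\}$, so at most three moves can be made in a row.
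\item[(P2)] Every $\y\preceq\x^k$ has $\tau(\y)>\tau$, since at least one chip of the roll is kept.
\end{itemize}

\subsection{Dynamic Programming Equation}
Denote the rewards by $r$ and the transition probabilities by $q$. For a strategy $\pi$, possibly randomized and history dependent, put
\[
V(\x,\pi)=\EE^\pi_\x\sum_{m\ge0}r(\x_m,\act_m),\qquad V^*(\x)=\sup_\pi V(\x,\pi).
\]
A strategy is \emph{optimal} if it attains $V^*$ at every state. It is \emph{pure and stationary} if its action is a function of the current state. The DPE is
\begin{equation}\label{eq:dpe}
V(\x)=\max_{\act}\Bigl\{r(\x,\act)+\sum_\y V(\y)\,q(\y|\x,\act)\Bigr\}.
\end{equation}
The expression in braces is $\tau$ for stopping, $V(\y)$ for a move to $\y$, and
\[
V_\roll(\tau,n)=6^{-n}\sum_{k}F(n,k)\,V(\x^k)
\]
for rolling. Sums over $k$ always run over $k\in\I$ with $d(k)\le n$.

\section{Main result}\label{s:main}

\begin{thm}[Crocce and Mordecki]\label{thm}
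{\rm(a)} The game has an optimal strategy that is pure and stationary.

\noindent{\rm(b)} If $\tau(\x)\ge56$, then $V^*(\x)=\tau(\x)$ and $\stp$ is the only optimal action.

\noindent{\rm(c)} At all other states, Algorithm \ref{alg} gives the exact value and an optimal action. Each entry is set once and revised at most seven times.

Numerically, $V^*(\ini)=5.872019$ to six decimals. Tables \ref{t:strategy} and \ref{t:u} give the solution at all feasible states, and only $37$ of these are ever revised. The moves $\mv{11}$, $\mv{551}$, $\mv{511}$ and $\mv{t_k}$ $(1\le k\le6)$ are optimal at no state.
\end{thm}

The algorithm is that of \cite{CM}, with its auxiliary variable named $R(\tau,n)$. For $\x=(\tau,i,n)$ we abbreviate $R(\x)=R(\tau,n)$.

\begin{alg}\label{alg}
Start with $(V,A)(\x)=(\tau(\x),\stp)$ whenever $\tau(\x)\ge56$.
\begin{tabbing}
0.\quad\=\qquad\=\qquad\=\qquad\=\qquad\=\kill
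1.\>\texttt{for} $\tau=55$ \texttt{downto} $0$, \texttt{for} $n=5$ \texttt{downto} $1$\\
2.\>\>$R(\tau,n)\gets V_\roll(\tau,n)$\\
3.\>\>\texttt{for each state} $\x=(\tau,i,n)$\\
4.\>\>\>\texttt{if} $n\le4$ \texttt{and} $R(\x)\le\tau$ \texttt{then} $(V,A)(\x)\gets(\tau,\stp)$\\
5.\>\>\>\texttt{else} $(V,A)(\x)\gets(R(\x),\roll)$, \texttt{and}\\
6.\>\>\>\>\texttt{for each} $\z\succ\x$ \texttt{with} $V(\z)<R(\x)$\\
7.\>\>\>\>\>$(V,A)(\z)\gets(R(\x),\text{move to }\x)$
\end{tabbing}
\end{alg}

Apart from (P1) and (P2), the correctness of the algorithm rests on one fact. It concerns the expected reward for rolling once and then stopping,
\[
L_n(\tau)=6^{-n}\sum_kF(n,k)\,(\tau+s(k)).
\]

\begin{lemma}\label{lem}
If $\tau\ge56$, then $L_n(\tau)<\tau$ for all $n$. If $\tau\le55$, then $L_5(\tau)>\tau$.
\end{lemma}
\begin{proof}
We have $6^n(L_n(\tau)-\tau)=M_n-B_n\tau$, where $M_n$ is the total score of all rolls of $n$ dice and $B_n$ is the number of rolls without score. For $n=1,\dots,5$, a given face appears at least three times in $T_n=0,0,1,21,276$ rolls. If only four faces are allowed, the count is $T_n'=0,0,1,13,106$. The extra scores for triples add up to $7+14+4+6+8+12=51$. So $M_n=3n6^{n-1}+51T_n$ and $B_n=4^n-4T'_n$:
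\[
\begin{array}{c|rrrrr}
n&1&2&3&4&5\\\hline
M_n&3&36&375&3663&33516\\
B_n&4&16&60&204&600
\end{array}
\]
Thus $M_n/B_n<18$ for $n\le4$, and $M_5/B_5=55.86$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Step 1: the output.}
As long as the entries assigned so far satisfy $\tau(\x)\le V(\x)\le\tau(\x)\vee56$, line 2 gives
\[
L_n(\tau)\le R(\tau,n)\le L_n(56)<56,
\]
and in particular $R(\tau,5)>\tau$. So these bounds persist, entries with $\tau\ge56$ are never changed, and lines 4--5 set $V(\x)=\tau\vee R(\x)$. For $\tau\ge56$ put $R(\tau,n)=L_n(\tau)$, which is less than $\tau$. Lines 6--7 take a running maximum, skipping only numbers $R(\y)\le\tau(\y)$, which cannot affect it. The output is therefore
\begin{equation}\label{eq:out}
V(\x)=\tau(\x)\vee\max_{\y\preceq\x}R(\y).
\end{equation}

\emph{Step 2: the output solves the DPE.}
The entry at $\x^k$ is written only while some $\y\preceq\x^k$ is being treated. By (P2), it is already final when line 2 reads it. Hence $R=V_\roll$ holds for the final $V$; for $\tau\ge56$ this is the definition of $L_n$. By \eqref{eq:out} and transitivity, $V(\x)$ is at least $\tau(\x)$, at least $R(\x)$, and at least $V(\y)$ for every $\y\prec\x$. The action $A(\x)$ gives equality. This is clear for $\stp$ and $\roll$, and for a move to $\y$ we have $V(\x)=R(\y)\le V(\y)\le V(\x)$. So $V$ solves \eqref{eq:dpe}, and $A$ attains the maximum.

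\emph{Step 3: the output is optimal.}
Under any strategy $\pi$, equation \eqref{eq:dpe} gives
$\EE^\pi_\x V(\x_m)\ge\EE^\pi_\x[r(\x_m,\act_m)+V(\x_{m+1})]$. These expectations are finite sums. Adding over $m<N$,
\begin{equation}\label{eq:tel}
V(\x)\ge\EE^\pi_\x\sum_{m<N}r(\x_m,\act_m)+\EE^\pi_\x V(\x_N),
\end{equation}
with equality for $\pi=A$. Since $V\ge0$, letting $N\to\infty$ gives $V\ge V^*$.

The strategy $A$ rolls only when $\tau\le55$. By (P2), successive rolls are made with strictly increasing $\tau$, so there are at most 56 of them. By (P1), the game is then over after $N=4\cdot57$ steps, and \eqref{eq:tel} reads $V(\x)=V(\x,A)$. Hence $V=V^*$ and $A$ is optimal.

This proves (a), the value in (b), and the exactness in (c). If $\tau(\x)\ge56$, then $R(\y)<\tau(\x)$ for all $\y\preceq\x$ by Step 1. So, by \eqref{eq:out} and (P1), rolling and moving are strictly worse than stopping. Finally, an entry is revised at most once for each available move, and there are at most seven of these (for $i=[2,2,0]$). The numerical statements amount to evaluating the output, which is done in the appendix.
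\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{c|l|c|c|l}
$n$&Configuration&Chips&Action&$V^*-\tau$\\\hline
5&any&$\tau\le55$&$\roll$&$u_5(\tau)$\\
4&$[1,0,0]$, $[0,1,0]$&$\tau\le18$&$\roll$&$u_4(\tau)$\\
3&$[1,0,0]$, $[0,1,0]$&$\tau\le6$&$\roll$&$u_3(\tau)$\\
2&$[1,0,0]$&$\tau=3$&$\roll$&$u_2(3)$\\\hline
3&$[2,0,0]$, $[1,1,0]$&$\tau\le13$&$\mv{5}$&$u_4(\tau-1)-1$\\
3&$[0,2,0]$&$\tau\le8$&$\mv{1}$&$u_4(\tau-2)-2$\\
2&$[2,1,0]$&$\tau\le8$&$\mv{55}$&$u_4(\tau-2)-2$\\
2&$[1,2,0]$&$\tau=5$&$\mv{51}$&$u_4(2)-3$\\
2&$[2,0,0]$, $[1,1,0]$&$\tau\le4$&$\mv{5}$&$u_3(\tau-1)-1$\\\hline
\end{tabular}
\caption{Optimal strategy at feasible states, with $u_n$ as in Table \ref{t:u}. At every feasible state not listed, the player stops and $V^*=\tau$.}
\label{t:strategy}
\end{table}

\begin{remark}
Our tables agree with the table of values in the arXiv version of \cite{CM}, except at three places. The entry $5.8721$ there should be $5.8720$. The action for $n=2$ and $i=[2,0,0]$ or $[1,1,0]$ should be $\mv5$ rather than $\roll$; the printed values are those of $\mv5$. At $(3,[1,0,0],2)$, reached by three single fives in succession, rolling is worth $3.173$, so stopping is not optimal. None of this affects the algorithm or the value of the game stated there.
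\end{remark}

\section{Other related games}\label{s:other}

\subsection{Ten Thousand without moves}
If moves are forbidden, the relation $\prec$ between states is empty, and (P1) and (P2) still hold. Steps 1--3 apply unchanged to the algorithm without lines 6--7.

\subsection{The solitaire Pig game}
Here one die is rolled, a one loses everything, and any other face is added to the score. There are no moves, and $L(\tau)=(5\tau+20)/6$ is at most $\tau$ exactly when $\tau\ge20$. Repeat Steps 1--3 with 20 in place of 56, allowing equality at the threshold. This recovers the result of Roters \cite{Roters} that it is optimal to roll until the score is at least 20.

\section{Conclusions}\label{s:final}
Two features make the game solvable by a finite algorithm. The score increases from one roll to the next, whatever is resigned in between, and from 56 chips on a single further roll is unfavourable. The first makes the backward computation consistent. The second lets its output extend to a solution of the DPE on all states. Together they bound the length of the computed strategy, which identifies that solution as the value function.

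\section*{Appendix: Evaluation of the output}

From now on $V=V^*$. We write down a short recursion, tabulate it, and check that it reproduces the output of the algorithm.

For $\tau\ge5-n$ define $u_n(\tau)$ as follows. Put $u_n(\tau)=0$ for $\tau\ge56$, and for $\tau=55,54,\dots$ put
\begin{equation}\label{eq:u}
u_n(\tau)=6^{-n}\,\bigl[M_n-B_n\tau+H_n+K_n\bigr]^+ .
\end{equation}
Here, with $a_c=u_5(\tau+c)$, $v=u_{n-1}(\tau+1)$ and $w=u_{n-1}(\tau+2)$,
\begin{align*}
H_1&=a_1+a_2,\qquad H_2=a_2+2a_3+a_4,\\
H_3&=4a_4+3a_5+a_6+a_8+a_{10}+a_{12}+a_{20},\\
H_4&=4(a_5+a_7+a_8+a_9+a_{10}+a_{12}+a_{13}+a_{14}+a_{21})+10a_6+a_{11}+a_{22},\\
H_5&=20(a_7+a_8+a_9+a_{10}+a_{11}+a_{14}+a_{15})+10(a_6+a_{16}+a_{22})\\
&\quad+11a_{12}+5(a_{13}+a_{23})+a_{24},\\
K_1&=K_2=0,\qquad K_3=48(v+w),\\
K_4&=240(v+w)+96(v-1)^++192(w-1)^+,\\
K_5&=1020(v+w)+600(v-1)^++1200(w-1)^+\\
&\quad+1080(w-2)^++480(w-3)^+.
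\end{align*}

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{r|cccc||r|c||r|c}
$\tau$&$u_5$&$u_4$&$u_3$&$u_2$&$\tau$&$u_5$&$\tau$&$u_5$\\\hline
0&5.8720189&--&--&--&19&2.8926122&38&1.3904715\\
1&5.6065098&3.3381748&--&--&20&2.8135007&39&1.3115571\\
2&5.3548471&3.0205819&1.4470272&--&21&2.7343899&40&1.2326591\\
3&5.1069855&2.7434029&1.1228691&0.1726091&22&2.6552794&41&1.1538763\\
4&4.8826432&2.4756552&0.8371457&&23&2.5761697&42&1.0752933\\
5&4.7127550&2.2117798&0.5515844&&24&2.4970608&43&0.9968889\\
6&4.5534412&2.0009934&0.2664653&&25&2.4179530&44&0.9185429\\
7&4.3942893&1.8397016&&&26&2.3388467&45&0.8403187\\
8&4.2353096&1.6785258&&&27&2.2597422&46&0.7622929\\
9&4.0765175&1.5174799&&&28&2.1806395&47&0.6844656\\
10&3.9179365&1.3565639&&&29&2.1015382&48&0.6068367\\
11&3.7788328&1.1958306&&&30&2.0224383&49&0.5294063\\
12&3.6549137&1.0353246&&&31&1.9433407&50&0.4521605\\
13&3.5337366&0.8749579&&&32&1.8642472&51&0.3750000\\
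14&3.4125597&0.7146213&&&33&1.7851723&52&0.2978395\\
15&3.2913827&0.5542846&&&34&1.7061573&53&0.2206790\\
16&3.1702058&0.3939481&&&35&1.6272312&54&0.1435185\\
17&3.0604491&0.2336116&&&36&1.5483085&55&0.0663580\\
18&2.9717245&0.0732751&&&37&1.4693886&&\\\hline
\end{tabular}
\caption{The gains $u_n(\tau)$. Dashes mark $\tau<5-n$. All values not shown, including those of $u_1$, are zero.}
\label{t:u}
\end{table}

Each entry of Table \ref{t:u} is the right side of \eqref{eq:u}, evaluated on the entries with larger $\tau$ and rounded to seven decimals. For instance, the last one computed is
\[
(33516+719.1764690+11425.6427580)/7776=5.8720189\ldots
\]
The zeros need only four checks. At $(n,\tau)=(4,19)$, $(3,7)$, $(2,4)$, $(1,4)$ the bracket is below $-112$, $-3$, $-10$, $-3$, respectively. It decreases as $\tau$ grows, because each tabulated $u_n$ is nonincreasing.

The coefficients in $H_n+K_n$ add up to $2,4,108,816,5592$, each less than $\frac34\,6^n$. So the largest error $\varepsilon$ in the table satisfies $\varepsilon\le5\cdot10^{-8}+\frac34\varepsilon$, that is, $\varepsilon\le2\cdot10^{-7}$. In particular the zeros are exact, and we can read off three facts.
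\begin{itemize}
\item[(T1)] $u_5<6$, $u_4<4$, $u_3<2$, $u_2<1$ and $u_1=0$.
\item[(T2)] $\tau+u_n(\tau)$ is strictly increasing in $\tau$.
\item[(T3)] Each of the six positive entries with $n\le3$ satisfies $u_n(\tau)+c<u_{n+1}(\tau-c)$ for $c=1,2$, whenever the right side is defined.
\end{itemize}

Let $\x=(\tau,i,n)$ with $n\le4$, and suppose that $i$ contains a one or a five. Denote by $\hat\x\preceq\x$ the state in which a single die of $i$ is kept: a one if there is one, and otherwise a five.

\begin{lemmaA}
{\rm(i)} For $\tau\ge5-n$ we have $\tau\vee R(\tau,n)=\tau+u_n(\tau)$.

\noindent{\rm(ii)} If $\x=(\tau,i,n)$ is feasible, $n\le4$ and $V(\x)>\tau$, then $\hat\x$ exists and is the only maximizer in \eqref{eq:out}.
\end{lemmaA}
\begin{proof}
First we show that (ii) holds at $\x$ if (i) holds at every $\y\preceq\x$. Let $(\sigma,j,m)$ be a maximizer, so that $u_m(\sigma)>0$. If $d(j)\ge3$, then $m\le2$ and $\sigma\ge4$, where $u_m$ vanishes. If $d(j)=2$, then $m\le3$, and by (T3) resigning one of the two dice is strictly better. Hence $d(j)=1$, and by (T2) a one is strictly better than a five.

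Now we prove (i) by downward induction on $\tau$. It holds for $\tau\ge56$. In general,
\begin{equation}\label{eq:gain}
6^n\bigl(R(\tau,n)-\tau\bigr)=M_n-B_n\tau+\sum_kF(n,k)\,g_k,
\qquad g_k=V(\x^k)-\tau(\x^k).
\end{equation}
By (P2), the induction hypothesis applies to every $\y\preceq\x^k$.

If $d(k)=n$, then $g_k=a_{s(k)}$. For such $k=[f,o,t]$, the frequency is $n!/(f!\,o!)$ when $t=0$ and $n!/(f!\,o!\,3!)$ otherwise. Collecting equal scores gives $H_n$.

If $d(k)<n$, we apply (ii) to $\x^k$. When $k$ has no one and no five, $g_k=0$. Otherwise let $c$ be the number of chips resigned in keeping the single die. Then $g_k=(w-c)^+$ if $k$ contains a one, and $g_k=(v-c)^+$ if not. By (T1) this vanishes unless $n=5$ and $c\le3$, or $n=4$ and $c\le1$, or $n=3$ and $c=0$. The remaining cases are:
\[
\begin{array}{c|cc|ccccc}
\text{scoring dice}&5&55&1&15&11&155&115\\\hline
c&0&1&0&1&2&2&3\\
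F(5,k)&1020&600&1020&1200&600&480&480\\
F(4,k)&240&96&240&192&&&\\
F(3,k)&48&&48&&&&
\end{array}
\]
Here we used $F(n,[f,o,0])=B_m\,n!/(f!\,o!\,m!)$ with $m=n-f-o$. These terms add up to $K_n$. Taking positive parts in \eqref{eq:gain} and comparing with \eqref{eq:u} proves (i).
\end{proof}

\paragraph{The value and the strategy.}
By (i), $V^*(\ini)=u_5(0)$. This lies within $2\cdot10^{-7}$ of $5.8720189$, so it rounds to $5.872019$. By (ii), at a feasible state with $n\le4$ the player continues exactly when the gain $u$ at $\hat\x$ exceeds the chips resigned to get there. Reading this condition from Table \ref{t:u} gives Table \ref{t:strategy}. An entry is revised only if a move beats both stopping and rolling. The last five rows of Table \ref{t:strategy} contain $23+5+5+1+3=37$ feasible states.

\paragraph{Moves that are never optimal.}
We claim that $R(\tau,n)<\tau+4$ for all $\tau\ge1$ and $n\le4$, with no feasibility assumption. For $n=4$ this follows from (i) and (T1). For $n=1,2,3$ in turn we show $R(\tau,n)<\tau+n+1$. In \eqref{eq:gain}, the $2,4,12$ rolls in which all dice score have $g_k<6$. The other $0,16,144$ scoring rolls have $g_k<n$, by \eqref{eq:out} and the preceding cases. Hence $R(\tau,n)-\tau$ is less than $11/6$, $76/36$, $819/216$, respectively, as required.

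By \eqref{eq:out}, the destination $\y$ of any move therefore has $V^*(\y)<\tau(\y)+4$. Each of $\mv{11}$, $\mv{551}$, $\mv{511}$ and $\mv{t_k}$ resigns at least four chips, so it is strictly worse than stopping. This proves the last of the numerical statements in Theorem \ref{thm}.

\begin{thebibliography}{9}
\bibitem{Blackwell} D. Blackwell, Positive dynamic programming, \emph{Proc. Fifth Berkeley Sympos. Math. Statist. and Probability}, Vol. 1, Univ. California Press, 1967, 415--418.
\bibitem{BN} M. Busche and T. Neller, Optimal play of the Farkle dice game, \emph{Proc. 15th Advances in Computer Games Conference}, Leiden, 2017.
\bibitem{CRS} Y. S. Chow, H. Robbins and D. Siegmund, \emph{Great Expectations: The Theory of Optimal Stopping}, Houghton Mifflin, 1971.
\bibitem{CM} F. Crocce and E. Mordecki, A finite exact algorithm to solve a dice game, \emph{J. Appl. Probab.} \textbf{53} (2016), 91--105; arXiv:1405.7488 (2014).
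\bibitem{CM2} F. Crocce and E. Mordecki, A non-iterative algorithm for generalized Pig games, arXiv:1808.06707 (2018).
\bibitem{DS} L. E. Dubins and L. J. Savage, \emph{How to Gamble If You Must}, McGraw-Hill, 1965.
\bibitem{NP} T. Neller and C. Presser, Optimal play of the dice game Pig, \emph{The UMAP Journal} \textbf{25} (2004), 25--47.
\bibitem{Roters} M. Roters, Optimal stopping in a dice game, \emph{J. Appl. Probab.} \textbf{35} (1998), 229--235.
\end{thebibliography}

\end{document}
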